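\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Lower Bounds for the Number of Maxima of Chi-Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Marinucci and Stecconi showed that the expected number of high local maxima of a chi-field is asymptotic to a Hermite formula, which depends on the underlying Gaussian field only through its Adler--Taylor metric. We ask what the metric implies at a finite threshold. It gives no upper bound in general, but it does give lower bounds. On the two-sphere, among all unit-variance $\mathcal C^2$ Gaussian fields with the metric of a given random spherical harmonic, isotropic or not, the harmonic produces the fewest maxima on average. This holds above every threshold and for any number of degrees of freedom. On higher-dimensional spheres it holds for thresholds beyond a constant depending only on the dimension and the degrees of freedom. On compact manifolds with sectional curvature at most one, the Hermite formula is itself a lower bound beyond a threshold independent of the field, and this curvature bound cannot be raised. The main tool is a Slepian-type inequality for the expected number of critical points of each index.

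\smallskip
\noindent\emph{AMS subject classification (2020 MSC)}: 60G60, 60G15, 60E15, 53C65.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
The Kac--Rice formula expresses the expected number of local maxima of a smooth random field through a random determinant \cite{AT,AW}. For isotropic Gaussian fields this determinant can be evaluated by random matrix theory (see e.g.\ \cite{Fyo,CMW,CS,KMI}). Without isotropy much less is available. Longuet-Higgins \cite{LH} computed the total density of maxima of stationary planar fields, and Cheng, Yu and Cao \cite{CYC} recently gave integral formulas for general Gaussian fields on surfaces. At high thresholds the count is exponentially close to the expected Euler characteristic of the excursion set \cite{TTA,Gay}, with constants that depend on the field.

For chi-fields, after the work of \cite{Wor,BFG} in Euclidean space, Marinucci and Stecconi \cite{MS} obtained a Kac--Rice formula for maxima on an arbitrary manifold, together with its high-threshold asymptotics. We adopt their setting.

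\begin{definition}
Let $(M,g)$ be a smooth Riemannian manifold of dimension $m\ge2$, without boundary. A centred Gaussian field $X$ of class $\mathcal C^2$ is \emph{normal} if $\E X(p)^2=1$ and $\E\, d_pX(v)^2=g_p(v,v)$ for all $p$ and $v$. The \emph{chi-field with $k\geq1$ degrees of freedom induced by $X$} is $f_k=(X_1^2+\dots+X_k^2)^{1/2}$, where the $X_j$ are independent copies of $X$. For a relatively compact Borel set $A\subset M$ and $t\ge0$, we write $\mu_t(A,f_k)$ for the number of local maxima of $f_k$ in $A$ with value above $t$.
\end{definition}

\subsection{Motivations}
For compact $M$, \cite[Theorem 6]{MS} states that $\E\mu_t(M,f_k)$ agrees, up to an error $O(e^{-(1/2+\delta)t^2})$, with
\begin{equation}\label{eq:Psi}
\Psi_t:=\E\chi(f_k\ge t)=\sum_{j=0}^{m+k-1}\frac{\mathcal L_j(M\times\Sp^{k-1})}{(2\pi)^{j/2}}H_{j-1}(t)\phi(t).
\end{equation}
Here the $\mathcal L_j$ are Lipschitz--Killing curvatures, the $H_j$ are Hermite polynomials and $\phi$ is the standard Gaussian density. The authors point out that \eqref{eq:Psi} involves the metric and nothing else about $X$.

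In peak detection \cite{CCF} the threshold is finite, so one would like to know how much of this independence from $X$ survives at a fixed $t$. From above nothing survives: on a round sphere the supremum of $\E\mu_t$ over normal fields is infinite for every $t$ (Remark~\ref{rem:noupper}). The real question concerns the infimum. How few maxima can a chi-field with a given metric have, and which field has the fewest?

\subsection{Discussion of Main Results}
Our first result compares two normal fields. The \emph{index} of a critical point is the number of positive eigenvalues of the Hessian, so that maxima have index $0$. We write $H_pX$ for the Riemannian Hessian of $X$.

\begin{thm}\label{thm:comp}
Let $X,X'$ be normal fields on the same manifold $(M,g)$, inducing $f_k,f_k'$. Suppose that
\[
\E\, H_pX(v,v)^2\le \E\, H_pX'(v,v)^2\qquad\text{for all }p\in A,\ v\in T_pM .
\]
Then for every $k$, every $i$ and every Borel set $E\subset(0,\infty)$, the expected number of critical points in $A$ with index $i$ and value in $E$ is no larger for $f_k$ than for $f_k'$.
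\end{thm}

The hypothesis is weaker than an ordering of the covariance matrices of the Hessians, and the Kac--Rice integrand is not convex. The theorem suggests that the extremal Hessian is the following one, which is equally small in all directions.

\begin{definition}\label{def:model}
For $K\le1$, let $W_K^*$ be the centred Gaussian symmetric $m\times m$ matrix with
\[
\E\,(W_K^*)_{ab}(W_K^*)_{cd}=\frac{m(1-K)}{m+2}\Big(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}-\frac2m\delta_{ab}\delta_{cd}\Big).
\]
Let $\Gamma$ be an independent $m\times(k-1)$ matrix of independent standard Gaussians. Set $c_{m,k}=\vol(\Sp^{k-1})(2\pi)^{-(m+k-1)/2}$ and
\[
\mathfrak m_t(K)=c_{m,k}\int_t^\infty x^{k-1}\,\E F_0\big(xI-x^{-1}\Gamma\Gamma^T-W_K^*\big)\phi(x)\,dx,
\]
where $F_0(S)=\det S$ if $S$ is positive definite and $F_0(S)=0$ otherwise.
\end{definition}

An anisotropic Hessian can be smaller than this model in some directions, and then Theorem~\ref{thm:comp} does not apply. For low local minima such a field can indeed do better than the model (Remark~\ref{rem:minima}). Our main result shows that, in the following two cases, it cannot do better for maxima.

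\begin{thm}\label{thm:sharp}
Let $f_k$ be induced by any normal field $X$ on $(M,g)$. The inequality
\begin{equation}\label{eq:sharp}
\E\mu_t(A,f_k)\ge\int_A\mathfrak m_t(K(p))\,dM(p)
\end{equation}
holds in each of the following cases:
\begin{enumerate}[(i)]
\item $m=2$, the Gauss curvature satisfies $K\le1$, and $t\ge0$ is arbitrary;
\item $m\ge3$, the sectional curvature is a constant $K<1$, and $t\ge t_1$, where $t_1=t_1(m,k,K)$ is independent of $X$ and locally bounded in $K$.
\end{enumerate}
If moreover $A$ is open and $K<1$ on $A$, then equality holds if and only if, on $A$, we have $\Delta X=-mX$ and the law of $H_pX$ is invariant under the orthogonal group of $T_pM$.
\end{thm}

The random spherical harmonic of degree $\ell$ is a normal field on the sphere of radius $r_\ell=\sqrt{\ell(\ell+m-1)/m}$, and it meets these two conditions. So does Berry's random wave, the isotropic unit-variance Gaussian solution of $\Delta X=-mX$ on $\R^m$. For $\ell\ge2$ the curvature lies in $[0,\frac12]$. For $\ell=1$ we have $\E H_pX(v,v)^2=|v|^4$, the least possible value, and Theorem~\ref{thm:comp} applies. This gives the following.

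\begin{cor}\label{cor:harm}
Among all normal fields on $r_\ell\Sp^m$, the random spherical harmonic of degree $\ell\geq1$ minimizes $\E\mu_t(A,f_k)$. Among all normal fields on $\R^m$, Berry's wave does. This holds for all $k$ and all $t\ge0$ when $m=2$. When $m\ge3$ it holds for $t\ge t_1(m,k)$, with $t_1$ independent of $\ell$.
\end{cor}

Thus on $r_\ell\Sp^2$, which with $k=2$ is the case singled out in \cite{MS} for cosmological applications, no better lower bound in terms of the metric exists. On general manifolds we show that one half of the asymptotic equivalence of \cite{MS} holds with no error term, uniformly in the field.

\begin{thm}\label{thm:hermite}
Let $M$ be compact, with sectional curvatures in $[-L,1]$ for some $L\ge0$. There is a constant $C$, depending only on $m+k$, such that for every normal field
\begin{equation}\label{eq:hermite}
\E\mu_t(M,f_k)\ge\Psi_t\qquad\text{for all }t\ge C\sqrt{1+L}.
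\end{equation}
If $m\le3$, or if the curvature is constant, the inequality holds for all
\[
t\ge2\sqrt{(m-1)(1+L)+k-1}.
\]
The upper curvature bound cannot be raised: on every round two-sphere of curvature $K>1$ there is a normal field with $\E\mu_t(M,f_1)<\Psi_t$ for all $t>0$.
\end{thm}

Corollary~\ref{cor:arches} gives a version for every index. When $m\ge3$ and $t<t_1$, we do not know whether \eqref{eq:sharp} holds for all normal fields, and our proof does not give an explicit $t_1$. In high-dimensional Euclidean space we can show that it holds to exponential order.

\begin{thm}\label{thm:dim}
Fix $k\geq1$ and $t\ge0$. As $m\to\infty$, the infimum of $\E\mu_t([0,1]^m,f_k)$ over all normal fields on $\R^m$, and its value for Berry's wave, are both equal to
\[
\Big(\frac{m}{2\pi e^3}\Big)^{m/2}e^{o(m)}.
\]
\end{thm}

\begin{remark}
Several ingredients come from elsewhere. The passage from $f_k$ to a Gaussian field on $M\times\Sp^{k-1}$ is taken from \cite{MS}. Theorem~\ref{thm:comp} combines Slepian's interpolation \cite{Sle} with the observation that the Kac--Rice integrands are the functions that \v Sver\'ak \cite{Sve} proved to be quasiconvex on symmetric matrices. In dimension two we diagonalize the determinant as a quadratic form, as in \cite{LH} and \cite[Theorem 4.4]{CYC}. For stationary planar Gaussian fields with no threshold, the minimal density of maxima can already be read from \cite{LH}. The real-rootedness in Section~\ref{sec:hermite} goes back to \cite{HL,LS}, and our stopping argument is a continuous-time relative of the interlacing method of \cite{MSS}. The upper bound in Theorem~\ref{thm:dim} is a standard computation for isotropic fields, cf.\ \cite{Fyo}; the new part is the lower bound for all fields.
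\end{remark}

\subsection{Plan of the paper}
Section~\ref{sec:setting} reduces the problem to statements about one Gaussian matrix. Section~\ref{sec:comp} proves Theorem~\ref{thm:comp} through an interpolation formula. Section~\ref{sec:two} proves Theorem~\ref{thm:sharp}(i), and Section~\ref{sec:hermite} proves Theorem~\ref{thm:hermite}. Section~\ref{sec:high} uses these tools to prove Theorem~\ref{thm:sharp}(ii) and Theorem~\ref{thm:dim}.

\section{Setting and Background}\label{sec:setting}

\subsection{Notations}
\begin{enumerate}[(i)]
\item Throughout, $n=m+k-1$. Integrals $\int dv$ over unit spheres are taken with respect to the uniform probability measure.
\item $\Sym(d)$ is the space of real symmetric $d\times d$ matrices, with the Frobenius inner product. We write $S(u,v)=u^TSv$, $\|S\|$ for the operator norm, and $S|_{v^\perp}$ for the restriction of the form $S$ to $v^\perp$.
\item A \emph{Gaussian matrix} is a centred, possibly degenerate, Gaussian element of $\Sym(d)$. The symbol $\sim$ denotes equality in law.
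\item We set $F_i(S)=|\det S|$ if $S$ has exactly $i$ negative eigenvalues, and $F_i(S)=0$ otherwise. These functions are locally Lipschitz, and $\det=\sum_i(-1)^iF_i$.
\end{enumerate}

\subsection{Definition of the main objects}
\subsubsection{Gaussian matrices}
To a Gaussian matrix $V$ we attach
\begin{gather*}
q_V(v)=\E V(v,v)^2,\qquad \kappa(V)^2=\max_{|v|=1}q_V(v),\\
R_V(u,v)=\E\big[V(u,u)V(v,v)-V(u,v)^2\big],
\end{gather*}
and the differential operator $\D_VF(S)=\frac12\E\,d^2_SF(V,V)$ on $\Sym(d)$. Statements such as $R_V\le0$ or $R_V=-\tau$ refer to orthonormal pairs $u,v$.

The expected $2\times2$ minors $R_{abcd}=\E[V_{ac}V_{bd}-V_{ad}V_{bc}]$ have the symmetries of a curvature tensor, so they are determined linearly by $R_V$. This has two consequences.
\begin{enumerate}[(A)]
\item If $R_{V_0}=R_{V_1}$, the difference of the two covariance tensors is totally symmetric. It is therefore determined linearly by the quartic form $q_{V_1}-q_{V_0}$.
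\item By Laplace expansion, $\D_V$ sends each minor of $S$ to a combination of smaller minors with coefficients $\pm R_{abcd}$. Hence $\D_V\det$ and $\E\det(S+V)=e^{\D_V}\det S$ depend on $V$ only through $R_V$, and polynomially.
\end{enumerate}

\subsubsection{The Hessian of a normal field}
Put $W_p=H_pX+X(p)g_p$, written in an orthonormal basis. By \cite[Section 12.2]{AT}, the variables $X(p)$, $d_pX$ and $W_p$ are independent. Together with the Gauss equation \cite[Lemma 12.2.1]{AT}, this gives, for orthonormal $u,v$,
\begin{equation}\label{eq:gauss}
q_{W_p}(v)=\E H_pX(v,v)^2-1,\qquad R_{W_p}(u,v)=\sec_p(u,v)-1.
\end{equation}
With $\tau=1-K$, the model matrix $W_K^*$ is traceless and orthogonally invariant in law, and on unit vectors
\begin{equation}\label{eq:qstar}
R_{W^*_K}=-\tau,\qquad q_{W^*_K}=q_*:=\frac{2\tau(m-1)}{m+2}.
\end{equation}
Since $O(m)$ acts irreducibly on traceless symmetric matrices, it is the only traceless invariant Gaussian matrix with $R=-\tau$. So the equality condition in Theorem~\ref{thm:sharp} says exactly that $W_p\sim W^*_{K(p)}$.

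\subsubsection{The Kac--Rice densities}
For an $m\times m$ Gaussian matrix $W$, an independent $\Gamma$ as in Definition~\ref{def:model}, and $x>0$, set
\begin{equation}\label{eq:rho}
\begin{gathered}
\widetilde W=\begin{pmatrix}W&\Gamma\\ \Gamma^T&0\end{pmatrix},\\
\rho_i(x,W)=\E F_i(xI-\widetilde W)=x^{k-1}\E F_i\big(xI-x^{-1}\Gamma\Gamma^T-W\big).
\end{gathered}
\end{equation}
The last equality is the Schur complement formula. For $u,v\in\R^m$ and $a,b\in\R^{k-1}$, direct computation gives
\begin{equation}\label{eq:lift}
\begin{aligned}
q_{\widetilde W}(v,b)&=q_W(v)+4|v|^2|b|^2,\\
R_{\widetilde W}\big((u,a),(v,b)\big)&=R_W(u,v)-|u\otimes b-v\otimes a|^2.
\end{aligned}
\end{equation}

\begin{prop}\label{prop:KR}
The expected number of critical points of $f_k$ in $A$ with index $i$ and value in $E\subset(0,\infty)$ is
\[
c_{m,k}\int_A\int_E\rho_i(x,W_p)\phi(x)\,dx\,dM(p).
\]
\end{prop}

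\begin{proof}
For maxima this is \cite[Theorem 34]{MS}, and the argument covers every index. Let $\varphi(p,u)=\sum_j u_jX_j(p)$ on $M\times\Sp^{k-1}$. Then $f_k=\max_u\varphi(\cdot,u)$, and this maximum is nondegenerate where $f_k>0$. So the critical points of $f_k$ and of $\varphi$ with positive value correspond, with the same value and index. By \cite[Lemma 31]{MS}, $(\varphi,d\varphi)$ is a standard Gaussian vector, and $H\varphi+\varphi I\sim\widetilde W_p$ is independent of it.

Almost surely $\varphi$ has no degenerate critical point. Indeed, such a point in a relatively compact chart would force $\e^{-n}\vol\{|d\varphi|<\e\}\to\infty$ there as $\e\to0$. The mean of this quantity is bounded, so Fatou's lemma applies. The formula now follows from the Kac--Rice theorem \cite[Theorems 6.2 and 6.4]{AW}.
\end{proof}

By (B), the polynomial $P_p(x)=\E\det(xI-\widetilde W_p)=\sum_i(-1)^i\rho_i(x,W_p)$ depends only on $k$ and the curvature at $p$. For compact $M$ and $t>0$, Morse theory gives
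\begin{equation}\label{eq:PsiP}
\Psi_t=c_{m,k}\int_M\int_t^\infty P_p(x)\phi(x)\,dx\,dM(p).
\end{equation}
For example, on $r\Sp^2$ with $k=2$ we find $P_p=H_3+r^{-2}H_1$ and $\Psi_t=(2r^2H_2(t)+2)\sqrt{2\pi}\phi(t)$. This agrees with \cite[Theorem 6]{MS}; in \cite[Theorem 4]{MS} the constant $2$ is printed with the opposite sign.

\section{The First Main Result: Comparison of Critical Points}\label{sec:comp}

\subsection{The second derivative of the Kac--Rice integrand}
When two Gaussian matrices have the same curvature, the difference of their operators sees only the kink of $F_i$ along the singular matrices. This kink is convex.

\begin{lemma}\label{lem:kink}
Let $V_0,V_1$ be $d\times d$ Gaussian matrices, $d\geq2$, with $R_{V_0}=R_{V_1}$, and let $h=q_{V_1}-q_{V_0}$. There is $c_d>0$ such that, for every Schwartz function $\zeta$ on $\Sym(d)$,
\[
\big\langle(\D_{V_1}-\D_{V_0})F_i,\zeta\big\rangle
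=c_d\int_{\Sp^{d-1}}h(v)\int_{\Sym(v^\perp)}(F_i^2+F_{i-1}^2)(S')\,\zeta(0\oplus S')\,dS'\,dv.
\]
\end{lemma}

\begin{proof}
Near an invertible matrix $F_i$ is $0$ or $\pm\det$, and by (B) it is annihilated by $\D_{V_1}-\D_{V_0}$.

Consider a matrix $0\oplus S'$ with kernel $\R v$, where $S'$ has $j$ negative eigenvalues. Nearby, the small eigenvalue $\lambda$ is a smooth function, and its gradient at the given matrix is the unit vector $vv^T$. Let $\Pi$ be the modulus of the product of the other eigenvalues. Locally $F_j=\Pi\max(\lambda,0)$ and $F_{j+1}=\Pi\max(-\lambda,0)$, while the other $F_i$ vanish. In both cases the singular part of the Hessian is
\[
|\det S'|\;vv^T\otimes vv^T
\]
times surface measure on $\{\lambda=0\}$. Contracting $vv^T\otimes vv^T$ with the difference of the covariances gives $h(v)$.

The map $(v,S')\mapsto0\oplus S'$ covers the corank-one hypersurface twice. Rotating $v$ in a direction $w\perp v$ moves the matrix with velocity $-(v\otimes S'w+S'w\otimes v)$, which is orthogonal to $\Sym(v^\perp)$. So the Jacobian is $2^{(d-1)/2}|\det S'|$. This proves the formula away from the matrices of corank at least two.

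Those matrices form an algebraic set of codimension three. It can be removed by cut-off functions whose gradients tend to zero in $L^1_{\rm loc}$, and this suffices because $\nabla F_i$ is locally bounded. Both sides have polynomial growth, so the identity extends to Schwartz functions.
\end{proof}

\subsection{The interpolation formula}
Let $V$ be a Gaussian matrix such that the vector $Vv$ has a density $p_{Vv}$. Define, using Gaussian regression,
\[
\nu(v;S,V)=p_{Vv}(Sv)\;\E\Big[F_0\big((S-V)|_{v^\perp}\big)^2\,\Big|\,Vv=Sv\Big],
\]
and put $\nu_x(v,V)=\E\,\nu(v;xI-x^{-1}\Gamma\Gamma^T,V)$, the expectation being over $\Gamma$.

\begin{prop}\label{prop:interp}
Let $V_0,V_1$ be $m\times m$ Gaussian matrices with $R_{V_0}=R_{V_1}$, and let $h=q_{V_1}-q_{V_0}$. For $s\in[0,1]$, let $V_s$ have the linearly interpolated covariance.
\begin{enumerate}[(a)]
\item If $h\ge0$, then $\rho_i(x,V_0)\le\rho_i(x,V_1)$ for all $i$ and all $x>0$.
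\item If $V_0v$ and $V_1v$ are nondegenerate for every unit vector $v$, then for some $c_m'>0$
\[
\rho_0(x,V_1)-\rho_0(x,V_0)=c'_m\,x^{k-1}\int_0^1\int_{\Sp^{m-1}}h(v)\,\nu_x(v,V_s)\,dv\,ds.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Add to each $V_s$ the matrix $\e N$, where $N$ is an independent standard Gaussian element of $\Sym(m)$. This changes neither $h$ nor $\D_{V_1}-\D_{V_0}$. For fixed $S$, the density $\zeta_s$ of $S-V_s$ is now a Schwartz function, and $\partial_s\zeta_s=(\D_{V_1}-\D_{V_0})\zeta_s$. Hence $\frac d{ds}\E F_i(S-V_s)$ is the right-hand side of Lemma~\ref{lem:kink} with $\zeta=\zeta_s$.

If $h\ge0$ this is nonnegative. For $i=0$, factor $\zeta_s(0\oplus S')$ into the density of $(S-V_s)v$ at $0$ and the conditional density of the block on $v^\perp$. The derivative becomes $c_m'\int h(v)\nu(v;S,V_s)\,dv$.

Integrate in $s$, take $S=xI-x^{-1}\Gamma\Gamma^T$, average over $\Gamma$, and let $\e\to0$. In (b) the covariances of $V_sv$ are uniformly positive definite. So $\nu$ is continuous in $\e$ and bounded by a polynomial in $\|S\|$, and dominated convergence applies.
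\end{proof}

Theorem~\ref{thm:comp} follows from Proposition~\ref{prop:interp}(a), Proposition~\ref{prop:KR} and \eqref{eq:gauss}, since two normal fields on $(M,g)$ have the same $R_{W_p}$.

\begin{remark}\label{rem:average}
Suppose that $R_W=-\tau$. Then $\E(\tr W)^2-\E\tr(W^2)=-m(m-1)\tau$, and therefore
\begin{equation}\label{eq:average}
\int q_W(v)\,dv=\frac{2\,\E\tr(W^2)+\E(\tr W)^2}{m(m+2)}=q_*+\frac{3\,\E(\tr W)^2}{m(m+2)}\ge q_*.
\end{equation}
This is Petrunin's form of the Gauss equation \cite[Section 2]{Pet}. If $W$ is orthogonally invariant in law, then $q_W$ is constant on the sphere. In that case, for $\tau=1-K\ge0$, Proposition~\ref{prop:interp}(a) shows that $\rho_i(x,W)\geq\rho_i(x,W_K^*)$ for all $i$ and $x$. The difficulty in Theorem~\ref{thm:sharp} lies entirely with anisotropic Hessians.
\end{remark}

\begin{remark}\label{rem:noupper}
On $r\Sp^m$, let $T_\ell$ be the unit-variance random harmonic of large degree $\ell$, let $Z$ be an independent standard Gaussian, and let $\e=r^2/r_\ell^2$. Then $\sqrt{1-\e}\,Z+\sqrt\e\,T_\ell$ is a normal field. As $\ell\to\infty$, the matrix $\sqrt\e\,W_p$ converges in law to $W_0^*-Z'I$, with $Z'$ an independent standard Gaussian. So $\e^{m/2}\rho_0(x,W_p)$ has a positive limit for each $x>0$. By Fatou's lemma, $\E\mu_t(r\Sp^m,f_k)\to\infty$ for every $t$.
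\end{remark}

\section{The sharp bound in dimension \texorpdfstring{$2$}{2}}\label{sec:two}

In this section $m=2$ and $x>0$ is fixed. Put $G(B)=\E F_0(B-x^{-1}\Gamma\Gamma^T)$, so that
\[
\rho_0(x,W)=x^{k-1}\E G(xI-W).
\]
The function $G$ is continuous and invariant under orthogonal conjugation. It is positive exactly on positive definite matrices.

It is also convex along each line $s\mapsto B+s\xi\xi^T$, because $F_0$ is. Indeed, the determinant is affine on such a line, and the positive definite part of the line is either empty or a half-line at whose endpoint the determinant vanishes.

\subsection{A convexity property of the Wishart average}
Let $E_1=\diag(1,-1)$ and $E_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By invariance there is a function $\psi$ with
\[
G(xI+aE_1+bE_2)=\psi(a^2+b^2),
\]
and $\psi(r)>0$ if and only if $r<x^2$.

\begin{lemma}\label{lem:psi}
For every $k\ge1$, the function $\psi$ is convex on $[0,\infty)$.
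\end{lemma}

\begin{proof}
For $k=1$ we have $\psi(r)=\max(x^2-r,0)$. Let $k\ge2$. The substitution $\Gamma=\sqrt x\,B^{1/2}U$ shows that $G$ is smooth on positive definite matrices. Since $\psi$ is continuous, nonnegative and zero on $[x^2,\infty)$, it is enough to prove that $\psi''\ge0$ on $(0,x^2)$. We use the identity
\begin{equation}\label{eq:wave}
(\partial_{E_1}^2-\partial_{E_2}^2)G(xI+aE_1)=4a^2\psi''(a^2),\qquad 0<a<x.
\end{equation}

Apply Lemma~\ref{lem:kink} to $V_1=ZE_1$ and $V_0=ZE_2$, with $Z$ a standard Gaussian. Both have $R=-1$, and $h(\cos\theta,\sin\theta)=\cos4\theta$. Write the positive rank-one matrices as $\eta\eta^T$, with $\eta\in\R^2\cong\mathbb C$. The lemma says that $(\partial_{E_1}^2-\partial_{E_2}^2)F_0$ is a positive multiple of the image of the signed measure $\mathrm{Re}(\eta^4)\,d\eta$ under $\eta\mapsto\eta\eta^T$.

Now $G$ is the convolution of $F_0$ with the law of $x^{-1}\Gamma\Gamma^T$. Put $\Xi=(x^{-1/2}\Gamma,\eta)\in\R^{2\times k}$. Then $(\partial_{E_1}^2-\partial_{E_2}^2)G$ is a positive multiple of the image under $\Xi\mapsto\Xi\Xi^T$ of
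\[
\mathrm{Re}(\eta^4)\,e^{x|\eta|^2/2}\,e^{-x\tr(\Xi\Xi^T)/2}\,d\Xi .
\]
Write $\Xi=B^{1/2}O$, where $O$ has orthonormal rows. Then $d\Xi$ is proportional to $(\det B)^{(k-3)/2}\,dB\,dO$, with $dO$ the invariant measure \cite[Theorem 2.1.14]{Mui}. The last column $\omega$ of $O$ is bounded and has a rotation invariant law. So for $B$ positive definite, $\eta=B^{1/2}\omega$ and some $c>0$,
\[
(\partial_{E_1}^2-\partial_{E_2}^2)G(B)=c\,(\det B)^{\frac{k-3}2}e^{-\frac x2\tr B}\;\mathrm{Re}\,\E\big[\eta^4e^{x\eta\bar\eta/2}\big].
\]
For $B=xI+aE_1$ we have $\eta=\alpha_+\omega+\alpha_-\bar\omega$, where $\alpha_\pm=\frac12(\sqrt{x+a}\pm\sqrt{x-a})>0$. Hence $\eta^4e^{x\eta\bar\eta/2}$ is a power series in $\omega,\bar\omega$ with nonnegative coefficients. By rotation invariance, $\E\,\omega^j\bar\omega^l\ge0$ for all $j,l$. So \eqref{eq:wave} is nonnegative.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(i)}
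By Proposition~\ref{prop:KR}, and since the covariance of $W_p$ is continuous in $p$, it suffices to prove the following.

\begin{prop}
Let $W$ be a $2\times2$ Gaussian matrix with $\E\det W=K-1\le0$. Then $\rho_0(x,W)\ge\rho_0(x,W_K^*)$ for all $x>0$. If $K<1$, the inequality is strict unless $W\sim W_K^*$.
\end{prop}

\begin{proof}
If $K=1$, then $W_K^*=0$ and Proposition~\ref{prop:interp}(a) applies. Assume that $\tau=1-K>0$.

\emph{Step 1: making the determinant nonpositive.} Write $W=Z_0B_0+Z_1B_1+Z_2B_2$, with fixed matrices $B_j$ and independent standard Gaussians $Z_j$. The determinant is a quadratic form of signature $(1,2)$ on $\Sym(2)$. After a rotation of $(Z_0,Z_1,Z_2)$ we may therefore assume that
\[
\det W=\lambda_0Z_0^2-\lambda_1Z_1^2-\lambda_2Z_2^2,\qquad\lambda_j\ge0,\quad\lambda_1+\lambda_2-\lambda_0=\tau.
\]
Set $W'=\sqrt{\tau/(\lambda_1+\lambda_2)}\,(Z_1B_1+Z_2B_2)$. Then $R_{W'}=R_W$ and $q_{W'}\le q_W$, so
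\begin{equation}\label{eq:s1}
\E G(xI-W)\ge\E G(xI-W').
\end{equation}
Moreover, $r:=-\det W'=\tau(\alpha Z_1^2+(1-\alpha)Z_2^2)$ for some $\alpha\in[0,1]$.

\emph{Step 2: removing the trace.} Let $T=\tr W'$. Since $r\ge0$, the matrices $\pm W'$ are orthogonally conjugate to
\[
\begin{pmatrix}\pm T&\sqrt r\\ \sqrt r&0\end{pmatrix}.
\]
These two matrices differ by a matrix of rank at most one, and their midpoint is $\sqrt r E_2$. Since $W'\sim-W'$, convexity along rank-one lines gives
\begin{equation}\label{eq:s2}
\E G(xI-W')=\tfrac12\E\big[G(xI-W')+G(xI+W')\big]\ge\E\psi(r).
\end{equation}

\emph{Step 3: removing the anisotropy.} Let $r'$ be obtained from $r$ by exchanging $Z_1$ and $Z_2$. We have $W_K^*\sim\sqrt{\tau/2}\,(Z_1E_1+Z_2E_2)$, so Lemma~\ref{lem:psi} gives
\begin{equation}\label{eq:s3}
\E\psi(r)=\tfrac12\E[\psi(r)+\psi(r')]\ge\E\psi\Big(\frac{r+r'}2\Big)=\E G(xI-W_K^*).
\end{equation}

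\emph{Step 4: equality.} If $\alpha\ne\frac12$, then $r<x^2<(r+r')/2$ with positive probability, and \eqref{eq:s3} is strict.

If $\alpha=\frac12$ and $T\not\equiv0$, then $x^2<r<x^2+x|T|$ with positive probability. On this event $\psi(r)=0$, while one of $xI\pm W'$ is positive definite. So \eqref{eq:s2} is strict.

In the remaining case $W'\sim W_K^*$, so $h=q_W-q_{W_K^*}\ge0$. By (A), $h\neq0$ unless $W\sim W_K^*$. Interpolate from $V_0=W_K^*$ to $V_1=W$. Given $W_K^*v=xv$ we have $(xI-W_K^*)|_{v^\perp}=2x$, so $\nu(v;xI,W_K^*)>0$. By continuity, $\nu_x(v,V_s)>0$ for small $s$. Apply Proposition~\ref{prop:interp}(b) to the pair $V_0,V_{1/2}$ and Proposition~\ref{prop:interp}(a) to the pair $V_{1/2},V_1$. This shows that \eqref{eq:s1} is strict when $h\ne0$.
\end{proof}

\begin{remark}\label{rem:minima}
The proposition fails for local minima. For $k=2$, dominated convergence in \eqref{eq:rho} gives
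\[
\lim_{x\to0}\rho_2(x,W)=\sqrt{2/\pi}\int\sqrt{q_W(v)}\,dv.
\]
For Berry's planar wave the integral equals $1/\sqrt2$. The stationary normal field with frequencies $(\pm\sqrt2,0)$ and $(0,\pm\sqrt2)$ has $W\sim ZE_1$, and the integral equals $2/\pi<1/\sqrt2$. Its chi-field therefore has fewer local minima at small positive heights.
\end{remark}

\section{The Hermite formula as a lower bound}\label{sec:hermite}

\subsection{Real zeros and a stopped martingale}
Call a real polynomial $f(z_1,\dots,z_d)$ \emph{admissible} if it is affine in each variable, the coefficient of $z_1\cdots z_d$ is $1$, and it has no zero with all $\mathrm{Im}\,z_a>0$. An example is $\det(S+\diag z)$, for $S\in\Sym(d)$. The next lemma is classical \cite{HL,LS}; we include the short proof.

\begin{lemma}\label{lem:stable}
Let $f$ be admissible, $a\neq b$ and $c\ge0$. Then $\partial_af$, as a polynomial in the remaining variables, and $f-c\,\partial_a\partial_bf$ are admissible. If $f(y,\dots,y)>0$ for all $y\ge0$, then $\partial_af$ has the same property.
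\end{lemma}

\begin{proof}
The claim for $\partial_af=\lim_{z_a\to i\infty}f/z_a$ follows from Hurwitz's theorem. When all variables lie in the upper half-plane, $\partial_af/f=1/(z_a-w)$ with $\mathrm{Im}\,w\le0$, so $\mathrm{Im}(\partial_af/f)<0$.

Now $f-c\,\partial_a\partial_bf$ is the value of $f$ after replacing $z_a$ by $z_a-c\,\partial_b\partial_af/\partial_af$. This point is again in the upper half-plane, so the value is nonzero.

Finally, the real rational function $(\partial_af/f)(y,\dots,y)$ maps the upper half-plane to the lower one and behaves like $1/y$ at infinity. It is therefore a convex combination of the functions $1/(y-y_j)$, where the $y_j$ are the zeros of $f(y,\dots,y)$. If these are all negative, it is positive for $y\ge0$.
\end{proof}

Given symmetric weights $\tau_{ab}\ge0$, define for $s\geq0$ and $S\in\Sym(n)$
\[
Q(s,S)=\prod_{a<b}(1-s\tau_{ab}\partial_a\partial_b)\det S=\exp\Big(-s\sum_{a<b}\tau_{ab}\partial_a\partial_b\Big)\det S,
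\]
where $\partial_a=\partial/\partial S_{aa}$. By Lemma~\ref{lem:stable}, the monic polynomial $y\mapsto Q(s,S+yI)$ has only real zeros. Let $\iota(s,S)$ be the number of positive ones, counted with multiplicity. Note that $\iota(0,S)$ is the number of negative eigenvalues of $S$.

\begin{prop}\label{prop:mart}
Let $V$ be an $n\times n$ Gaussian matrix. The inequality
\[
\E F_i(S-V)\ge|Q(1,S)|\,\mathbf 1_{\{\iota(1,S)=i\}}
\]
holds for every $S$ in each of the following cases:
\begin{enumerate}[(a)]
\item $R_V(u,v)=-\sum_{a<b}\tau_{ab}(u_av_b-u_bv_a)^2$, and $i$ is arbitrary;
\item all the weights equal $\tau$, $R_V\ge-\tau$, and $i=0$.
\end{enumerate}
\end{prop}

\begin{proof}
Assume that $Q(1,S)\ne0$ and $\iota(1,S)=i$. Let $(S_s)_{0\le s\le1}$ be the Brownian motion started at $S$ with generator $\D_V$, so that $S_1\sim S-V$. Put $N_s=(-1)^iQ(1-s,S_s)$. Then $N_0=|Q(1,S)|$.

Let $\sigma$ be the first zero of $N$, with $\sigma=\infty$ if there is none. Zeros of monic polynomials vary continuously, so $\iota(1-s,S_s)=i$ for $s<\sigma$. We show below that the drift of $N$ is nonnegative before $\sigma$. Since $Q$ is a polynomial, optional stopping then gives
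\[
N_0\le\E N_{\sigma\wedge1}=\E\big[N_1\mathbf 1_{\{\sigma>1\}}\big]\le\E F_i(S_1).
\]

In case (a), Laplace expansion shows that $\D_V$ acts on principal minors as $-\sum\tau_{ab}\partial_a\partial_b$. So the drift is zero.

In case (b), $Q$ is a combination of the coefficients of the characteristic polynomial, hence orthogonally invariant. We may thus compute in an orthonormal eigenbasis $(e_a)$ of $S_s$. There the non-principal minors of $S_s$ vanish, and the drift is
\[
\sum_{a<b}\big(\tau+R_V(e_a,e_b)\big)\,\partial_a\partial_bQ(1-s,S_s).
\]
Before $\sigma$ we have $Q(1-s,S_s+yI)>0$ for all $y\ge0$. Applying Lemma~\ref{lem:stable} twice gives $\partial_a\partial_bQ(1-s,S_s)>0$.
\end{proof}

The curvature at $p$ is called \emph{pure} if, for some orthonormal basis, all the $e_a\wedge e_b$ are eigenvectors of the curvature operator. This holds in constant curvature, and always when $m\le3$. By \eqref{eq:gauss} and \eqref{eq:lift}, $R_{\widetilde W_p}$ then has the form required in (a), with
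\[
\tau_{ab}=\begin{cases}1-\sec_p(e_a,e_b),&a<b\le m,\\ 1,&a\le m<b,\\ 0,&m<a<b.\end{cases}
\]
Consequently $P_p(x)=Q(1,xI)$ is the matching polynomial of the complete graph with these edge weights. We obtain the following.

\begin{cor}\label{cor:arches}
Suppose that the curvature at $p$ is pure and $\sec_p\le1$. Then $P_p$ has only real zeros. If exactly $i$ of them exceed $x>0$, then $\rho_i(x,W_p)\ge|P_p(x)|$ for every normal field.
\end{cor}

To locate the zeros we follow \cite{HL}. For a set $J$ of vertices and $a\in J$, the matching polynomials of the induced subgraphs satisfy
\[
P_J=xP_{J\setminus a}-\sum_{b\in J\setminus a}\tau_{ab}P_{J\setminus\{a,b\}},\qquad P_\emptyset=1.
\]
By induction on $\#J$,
\begin{equation}\label{eq:HL}
P_J(x)\ge\tfrac x2P_{J\setminus a}(x)>0\qquad\text{if }x>0\text{ and }x^2\ge4\max_a\sum_{b\neq a}\tau_{ab}.
\end{equation}

\subsection{The excess over the Euler characteristic}
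For an $n\times n$ Gaussian matrix $V$, set
\[
\mathcal E(V)=\E F_0(I-V)-\E\det(I-V).
\]
By homogeneity,
\begin{equation}\label{eq:excess}
\rho_0(x,W)-\E\det(xI-\widetilde W)=x^n\mathcal E(\widetilde W/x).
\end{equation}
The point of the next lemma is that its lower bound needs no control on the size of $V$.

\begin{lemma}\label{lem:excess}
There are $\bar\kappa,\bar\tau,c>0$, depending only on $n$, with the following property. If $V\neq0$ and $-\bar\tau\le R_V\le0$, then
\[
\mathcal E(V)\ge c\,\kappa^3e^{-1/(2\kappa^2)},\qquad\kappa=\min\{\kappa(V),\bar\kappa\}.
\]
Moreover, $\mathcal E(V)\le\exp\big(-\frac{1-o(1)}{2\kappa(V)^2}\big)$ as $\kappa(V)\to0$, uniformly in $V$.
\end{lemma}

\begin{proof}
Constants depend only on $n$. Put $y=1/\kappa(V)$ and $U=yV$. By polarization the entries of $U$ have variance at most $1$, so $\|U\|$ has bounded moments of every order. We have
\[
\mathcal E(V)\le\E\big[|\det(I-V)|\,\mathbf 1_{\{\max_{|v|=1}U(v,v)\ge y\}}\big].
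\]
The upper bound follows from H\"older's inequality and the Borell--TIS inequality \cite[Theorem 2.1.1]{AT}.

\emph{The lower bound for large $y$.} We start from
\begin{equation}\label{eq:split}
y^n\mathcal E(V)\ge\E F_1(yI-U)-\sum_{i\ge2}\E F_i(yI-U).
\end{equation}
Restrict $U$ to a plane and write it there as $TI+aE_1+bE_2$. Then $R_U\le0$ means that $\E T^2\le\E(a^2+b^2)$. The mean of $q_U$ over the unit circle of the plane is $\E T^2+\frac12\E(a^2+b^2)$, and it is at most $1$. Hence
\begin{equation}\label{eq:twothirds}
\E T^2\le\tfrac23\qquad\text{for every plane}.
\end{equation}
If $yI-U$ has at least two negative eigenvalues, then $T>y$ for some plane. By Borell--TIS this has probability at most $e^{-\frac34(y-C)^2}$. By H\"older's inequality, the sum in \eqref{eq:split} is $O(e^{-3y^2/5})$.

For the first term, choose a unit vector $v$ with $q_U(v)=1$, and put $Z=U(v,v)$. Write $U=ZB+U'$, with $B=\E[ZU]$ and $U'$ independent of $Z$. For a unit vector $u\perp v$, \eqref{eq:twothirds} and Cauchy--Schwarz give $\frac12(1+B(u,u))\le\sqrt{2/3}$. Hence $B(u,u)<\frac23$.

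For a suitable $C$, the event
\[
y+\tfrac1y\le Z\le y+\tfrac2y,\qquad\|U'\|\le C
\]
has probability at least $c\,y^{-1}e^{-y^2/2}$. On this event, for large $y$,
\[
(yI-U)|_{v^\perp}\ge\tfrac y4I,\qquad (yI-U)(v,v)\le-\tfrac1y.
\]
The Schur complement formula then gives $F_1(yI-U)\ge(y/4)^{n-1}/y$. So $\E F_1(yI-U)\ge c\,y^{n-3}e^{-y^2/2}$. This proves the lower bound whenever $\kappa(V)\le\bar\kappa$, for a suitable $\bar\kappa$, using only $R_V\le0$.

\emph{The lower bound for $\kappa(V)>\bar\kappa$.} Write $V\sim V'+V''$, with independent $V'\sim\sqrt sV$ and $V''\sim\sqrt{1-s}\,V$, where $s$ is chosen so that $\kappa(V')=\bar\kappa$. Let $Q^+_\tau(S)$ be the right-hand side in Proposition~\ref{prop:mart}(b). Applying that proposition to $V''$ gives
\[
\E F_0(I-V)\ge\E Q^+_{\bar\tau}(I-V').
\]
Now $Q_\tau^+(S)=\prod_j\max(-y_j,0)$, where the $y_j$ are the zeros of $y\mapsto Q(1,S+yI)$. So $Q_\tau^+(S)$ is continuous in $(\tau,S)$, equals $F_0(S)$ at $\tau=0$, and is at most $C(1+\|S\|)^n$ for $\tau\le1$. By (B), both $\E\det(I-V)$ and $\E\det(I-V')$ equal $1+O(\bar\tau)$.

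Since $\kappa(V')=\bar\kappa$, it follows that $\mathcal E(V)\ge\mathcal E(V')-o(1)$ as $\bar\tau\to0$, uniformly in $V$. By the previous case, $\mathcal E(V')\ge c\bar\kappa^3e^{-1/(2\bar\kappa^2)}$. Choose $\bar\tau$ small and halve $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hermite}}
By \eqref{eq:gauss} and \eqref{eq:lift}, we have $-(1+L)\le R_{\widetilde W_p}\le0$. Lemma~\ref{lem:excess}, the identity $\mathcal E(0)=0$ and \eqref{eq:excess} give $\rho_0(x,W_p)\ge P_p(x)$ for $x^2\ge(1+L)/\bar\tau$. Integrating and using \eqref{eq:PsiP} gives \eqref{eq:hermite}.

If the curvature is pure, then $\sum_b\tau_{ab}\le(m-1)(1+L)+k-1$ for every vertex $a$. The explicit threshold follows from \eqref{eq:HL} and Corollary~\ref{cor:arches} with $i=0$.

Finally, let $M=r\Sp^2\subset\R^3$ with $r<1$, and let $X(p)=\sqrt{1-r^2}\,Z_0+\langle Z,p\rangle$, where $(Z_0,Z)$ is a standard Gaussian vector in $\R^4$. This is a normal field, and $f_1=|X|$ has no saddle points of positive value. For every $t>0$ we have $\min X>t$ with positive probability, and then $f_1$ has a critical point of index $2$ above $t$. Hence $\Psi_t>\E\mu_t(M,f_1)$. \qed

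\section{High thresholds and high dimensions}\label{sec:high}

\subsection{Proof of Theorem~\ref{thm:sharp}(ii)}
As in dimension two, it suffices to prove a statement about matrices.

\begin{prop}\label{prop:high}
Fix $m$, $k$ and a compact set $\mathcal K\subset(-\infty,1)$. There is $t_1$ such that
\[
\rho_0(x,W)>\rho_0(x,W_K^*)
\]
for all $x\ge t_1$, all $K\in\mathcal K$ and all Gaussian matrices $W\not\sim W_K^*$ with $R_W=K-1$.
\end{prop}

All estimates below are uniform in $K\in\mathcal K$. Let $h=q_W-q_*$ on the unit sphere, let $\|h\|$ be its supremum norm, and put $\hat h=h/\|h\|$. This is well defined by (A). By \eqref{eq:average}, $\int\hat h\,dv\ge0$.

Quartic forms of norm one and nonnegative mean form a compact set, and each has a positive maximum. Their gradients are uniformly bounded. So there is $\eta=\eta(m)\in(0,1)$ such that
\begin{equation}\label{eq:eta}
\text{the set }\{v:\hat h(v)\ge\eta\}\text{ has measure at least }\eta.
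\end{equation}
Let $V_s$ interpolate from $V_0=W_K^*$ to $V_1=W$. The next lemma says that the weight $\nu_x$ favours the directions in which the variance has increased.

\begin{lemma}\label{lem:tilt}
Let $\beta=1$ if $k=1$ and $\beta=\min\{1,q_*/2\}$ if $k\ge2$. Put $\theta=\beta^2/(2q_*^2)$. For every $\e>0$ there are $\e_0,x_0>0$ such that, whenever $\|h\|\le\e_0$, $x\ge x_0$ and $0<s\le1$,
\[
\nu_x(v,V_s)=\nu_x(v,W_K^*)\,e^{\lambda h_s(v)},\qquad\lambda=\theta x^2s\|h\|,
\]
for a function $h_s$ with $\|h_s-\hat h\|\le\e$. The factor $\nu_x(v,W_K^*)$ is positive and independent of $v$.
\end{lemma}

\begin{proof}
Write $\Gamma=xY$, $B=I-YY^T$ and $b=Bv$. Let $\Sigma$ be the covariance matrix of $V_sv$. At $s=0$ it equals
\[
q_*vv^T+\sigma^2(I-vv^T),\qquad\sigma^2=\frac{m(1-K)}{m+2},
\]
so it is uniformly positive definite when $\|h\|$ is small.

Given $V_sv=xb$, the block $V_s|_{v^\perp}$ has the law of $x\Lambda b+V''$. Here $\Lambda$ is the linear regression map and $V''$ is a Gaussian matrix whose law does not depend on $b$. Up to a positive factor depending only on $x,m,k$, we therefore have
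\[
\nu_x(v,V_s)=\int e^{-x^2J(Y)/2}\,a(Y)\,dY,
\]
where
\[
J=\tr(YY^T)+b^T\Sigma^{-1}b,\qquad
a=\frac{\E\big[F_0(B|_{v^\perp}-\Lambda b-V''/x)^2\big]}{\sqrt{\det\Sigma}}.
\]
For $k=1$ the integral is over a single point.

Let a dot denote $\|h\|^{-1}\partial_s$. By (A), the dotted derivatives of $\Sigma$, of $\Lambda$ and of the covariance of $V''$ are bounded, and $v^T\dot\Sigma v=\hat h(v)$. The gradient of $F_0^2$ is $2F_0\nabla\det$. It is locally Lipschitz, with polynomially growing Lipschitz constant. By Gaussian interpolation, $a$ is thus Lipschitz in $s$. For $x\ge1$, the quantities $a$, $|\dot a|$ and $|\dot J|$ are bounded by a fixed polynomial in $\|Y\|$. Let $\pi$ be the probability measure proportional to $e^{-x^2J/2}dY$. For almost every $s$,
\begin{equation}\label{eq:logder}
\frac{\dot\nu_x}{x^2\nu_x}=\frac{\int\big(-\frac12\dot J\,a+x^{-2}\dot a\big)\,d\pi}{\int a\,d\pi},\qquad
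\dot J=-(\Sigma^{-1}b)^T\dot\Sigma\,(\Sigma^{-1}b).
\end{equation}

We now find the minimizers of $J$ at $s=0$. Write $Y=v\gamma^T+Y'$ with $v^TY'=0$. Then $b=(1-|\gamma|^2)v-Y'\gamma$, and
\[
J=|\gamma|^2+\frac{(1-|\gamma|^2)^2}{q_*}+\tr(Y'Y'^T)+\frac{|Y'\gamma|^2}{\sigma^2}.
\]
The minimizers form the compact set $\mathcal M=\{Y'=0,\ |\gamma|^2=1-\beta\}$. On $\mathcal M$ we have $b=\beta v$ and $B|_{v^\perp}=I$. Since $W_K^*$ is traceless and invariant, we also have $\Lambda b=-\frac{\beta}{m-1}I$. So on $\mathcal M$, at $s=0$,
\[
-\tfrac12\dot J=\theta\hat h(v),\qquad
\lim_{x\to\infty}a=\frac{1}{\sqrt{\det\Sigma}}\Big(1+\frac\beta{m-1}\Big)^{2(m-1)}>0.
\]

The functions $J$ and $a$ are continuous in $Y$, in $1/x$ and in the covariance of $V_s$. Moreover $J\ge\tr(YY^T)$. Let $x\to\infty$ and $\|h\|\to0$. By Laplace's principle, the $\pi$-integral of any fixed polynomial in $\|Y\|$ outside any fixed neighbourhood of $\mathcal M$ tends to zero. Hence the difference between the ratio in \eqref{eq:logder} and $\theta\hat h(v)$ tends to zero, uniformly in $v$, $s$ and $\hat h$.

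Integrating in $s$ proves the formula. Positivity follows from the limit of $a$, and independence of $v$ follows from the invariance of $W_K^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Apply Lemma~\ref{lem:tilt} with $\e=\eta^2/2$.

\emph{The case $\|h\|\le\e_0$.} By Proposition~\ref{prop:interp}(b), it is enough to show that $\int\hat h\,e^{\lambda h_s}dv>0$ for $s>0$ and $x\geq x_0$. Since $\int\hat h\,dv\ge0$, this integral is at least $\int\hat h\,(e^{\lambda h_s}-1)\,dv$.

The new integrand is negative only where $\hat h$ and $h_s$ have opposite signs. There both are at most $\e$ in modulus, so the integrand is at least $-\e(e^{\lambda\e}-1)$. On the set in \eqref{eq:eta} we have $h_s\ge\eta-\e\ge\e$. Altogether,
\[
\int\hat h\,e^{\lambda h_s}\,dv\ge(\eta^2-\e)(e^{\lambda\e}-1)>0.
\]

\emph{The case $\|h\|>\e_0$.} By \eqref{eq:eta}, $\kappa(W)^2\ge q_*+\eta\e_0$. For $k=1$ we have $\widetilde W=W$. For $k\ge2$, \eqref{eq:lift} gives
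\[
\kappa(\widetilde W)^2=\max_{0\le\alpha\le1}\big(\alpha^2\kappa(W)^2+4\alpha(1-\alpha)\big).
\]
In both cases $\kappa(\widetilde W)$ is a continuous, strictly increasing function of $\kappa(W)$. Hence
\[
\kappa(\widetilde W)\ge\kappa_1>\kappa_0:=\kappa(\widetilde{W_K^*}),
\]
where $\kappa_0$ and $\kappa_1$ are continuous in $K$ and do not depend on $W$. For $x$ beyond a bound independent of $W$, Lemma~\ref{lem:excess} gives
\[
\mathcal E(\widetilde W/x)\ge c\Big(\frac{\kappa_1}x\Big)^3e^{-x^2/(2\kappa_1^2)}>e^{-(1-o(1))x^2/(2\kappa_0^2)}\ge\mathcal E(\widetilde{W_K^*}/x).
\]
By (B), the two matrices have the same expected characteristic polynomial. The claim follows from \eqref{eq:excess}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}
Since $c_{m,k}$ is a constant multiple of $(2\pi)^{-m/2}$, we have to compare $\int_t^\infty\rho_0\phi\,dx$ with $m^{m/2}e^{-3m/2}$.

\subsubsection{The lower bound for all fields}
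On $\R^m$ all the weights $\tau_{ab}$ are $0$ or $1$. For weights in $[0,1]$ and $x\ge2\sqrt n$, the matching polynomial decreases in each weight. Indeed, $\partial P_J/\partial\tau_{ab}=-P_{J\setminus\{a,b\}}$, which is negative by \eqref{eq:HL}. When all the weights are $1$, the matching polynomial is $H_n$. So for large $m$, Corollary~\ref{cor:arches} gives
\[
\int_t^\infty\rho_0(x,W_p)\phi(x)\,dx\ge\int_{2\sqrt n}^\infty H_n(x)\phi(x)\,dx=H_{n-1}(2\sqrt n)\,\phi(2\sqrt n).
\]
At $x=2\sqrt n$, the recursion $H_{j+1}=xH_j-jH_{j-1}$ gives by induction $H_{j+1}/H_j\ge\sqrt n+\sqrt{n-j}$ for $0\le j\le n$. Since $\int_0^1\log(1+\sqrt{1-u})\,du=\frac12$, the right-hand side above is at least $m^{m/2}e^{m/2-2m+o(m)}$.

\subsubsection{The upper bound for Berry's wave}
The function $F_0$ is increasing in the order of symmetric matrices, so $\rho_0(x,W_0^*)\le x^{k-1}\E F_0(xI-W_0^*)$.

Let $\log_\e$ equal $\log$ on $[\e,\infty)$, continued by its tangent line to the left of $\e$. Then $F_0(S)\le\exp\tr\log_\e S$. Put $x=y\sqrt m$, and view $\tr\log_\e(yI-W_0^*/\sqrt m)$ as a function of a standard Gaussian element of $\Sym(m)$. Its Lipschitz constant is at most $\sqrt2/\e$. By Wigner's theorem, its mean is $m\int\log_\e(y-\lambda)\,\mathrm{sc}(d\lambda)+o(m)$, uniformly in $y$, where $\mathrm{sc}$ is the semicircle law on $[-2,2]$. Gaussian concentration and Laplace's method then give
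\[
\limsup_{m\to\infty}\frac1m\log\Big(m^{-m/2}\int_0^\infty\rho_0(x,W_0^*)\phi(x)\,dx\Big)\le\sup_{y\ge0}u_\e(y),
\]
where
\[
u_\e(y)=\int\log_\e(y-\lambda)\,\mathrm{sc}(d\lambda)-\frac{y^2}2.
\]
The functions $u_\e$ are continuous and tend to $-\infty$ as $y\to\infty$. They decrease as $\e\downarrow0$, so their suprema converge to the supremum of the limit. That limit is $-\infty$ for $y<2$ and is decreasing for $y\ge2$. Its value at $y=2$ is $\frac12-2=-\frac32$, which matches the lower bound. \qed

\end{document}
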